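# A Simple Greedy Proof for Budget-Aware User Satisfaction Maximization in Mobile Edge Computing

Claude

*Autonomous unpublished manuscript*

**Abstract**—In a Mobile Edge Computing (MEC) network, backup instances of Virtualized Network Functions (VNFs) make services more reliable, but they consume cloudlet capacity and a limited budget. Li et al. studied how to place such backups to maximize a logarithmic measure of user satisfaction, assuming that each single backup fits in each cloudlet. Their main theorem gives a $\frac{1-\epsilon}{2}$-approximation that respects all capacities and spends at most $\sigma_{\max}/\sigma_{\min}$ times the budget, where $\sigma_{\max}$ and $\sigma_{\min}$ are the extreme unit resource costs. Its proof relies on an approximation scheme for the knapsack problem. We prove the theorem, in the same model, by analyzing one greedy scan. The proof consists of one packing lemma and one chain of inequalities, and invokes no external result other than sorting. With the same bound on spending, it yields the ratio $\frac12$ in $O(\mathcal N\log\mathcal N+|V|)$ time, for $\mathcal N$ potential backups and $|V|$ cloudlets.

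**Index Terms**—Mobile edge computing, user satisfaction, backup VNF placement, budget constraint, multiple knapsack, greedy algorithms, approximation algorithms

## 1 Introduction

A service in an MEC network is commonly implemented as a Service Function Chain (SFC), a sequence of VNFs hosted by cloudlets. The chain works only if all of its functions work, so the provider protects them with backups. Each further backup of a function helps less than the previous one, while cloudlets differ in both capacity and price. The provider must therefore decide which backups to deploy and where.

Li et al. [1] formalized this decision as the *user satisfaction problem*, in a model where each single backup fits in each cloudlet. Their main result [1, Theorem 3] concerns a budget $B$. For any $0<\epsilon<1$, it provides a deployment that respects the capacities, costs at most $\frac{\sigma_{\max}}{\sigma_{\min}}B$, and gains at least $\frac{1-\epsilon}{2}$ times the optimum for budget $B$. The running time is

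$$O\Big(\mathcal N\log\frac1\epsilon+\frac1{\epsilon^4}+\mathcal N\log\mathcal N+|V|\log|V|\Big).$$

Their proof has two stages. The first selects backups for one pooled knapsack, using Lawler's approximation scheme [2]. The second spreads them over the cloudlets and repairs the overloads, losing a factor of two. Most of the technical work lies inside the approximation scheme, yet replacing it by the elementary greedy rule loses another factor of two and proves only the ratio $\frac14$. Can the theorem be obtained without the scheme?

The observation of this paper is that only one of the two losses need be paid, provided that backups are placed as they are selected. A greedy scan stops for one of two reasons. If the pooled resource runs out, the usual knapsack argument applies. If the scan runs out of cloudlets, the network is already more than half full of the backups with the highest gain per unit of resource.

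Our contribution is a short, self-contained proof of [1, Theorem 3] along these lines. It needs no approximation scheme, no auxiliary integer program, and no repair stage. It also removes $\epsilon$ from the ratio and from the running time. The bound on the budget violation is unchanged.

Section 2 reviews earlier work, and Section 3 states the model. Section 4 gives the algorithm and proves the theorem. Section 5 derives the companion result of [1] for the problem without a budget, and Section 6 concludes.

## 2 Related Work

The closest work is that of Li et al. [1]. Besides the model, we take two ideas from it: backups are treated as items whose profits are their marginal gains, and the budget is replaced by the resource limit $B/\sigma_{\min}$. Both are justified afresh below. Their selection stage uses the scheme of Lawler [2], which combines a greedy estimate, a separation of large and small items, profit scaling, and dynamic programming. For the problem without a budget, they use the generalized assignment algorithm of Cohen et al. [3].

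Greedy methods for knapsack problems are classical. Dantzig [4] ordered items by profit per unit weight to solve the fractional problem, and the first inequality in (7) below is his bound. Returning the better of a greedy prefix and a single item is the textbook $\frac12$-approximation for one knapsack [5]. For several knapsacks, a standard route to the ratio $\frac12$ rounds a fractional solution and compares the overflowing items with the remaining ones; see Shmoys and Tardos [6] and Chekuri and Khanna [7]. This does not directly handle an additional limit on the total weight, which the overflowing items may together exceed.

Our packing lemma adapts the familiar fact that two consecutive bins of Next Fit together hold more than one bin's capacity [8]. In the same spirit, Cygan et al. [9] showed that First Fit is $\frac12$-competitive for filling two or more equal knapsacks online; see also Bienkowski et al. [10]. To handle unequal capacities, we keep a largest cloudlet available throughout the scan, which closes the Next Fit inequalities into a cycle. We claim no novelty for the classical ingredients, only for this way of combining them to prove the theorem of [1].

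## 3 Preliminary

This section restates the model and the problem of [1], and expresses the objective through item profits.

### 3.1 System Model

Let $V$ be the set of cloudlets of an MEC network $G=(V,E)$; the links play no role. Cloudlet $v$ has residual capacity $C(v)$ and charges $\sigma_v>0$ per unit of computing resource. Write $\sigma_{\min}$ and $\sigma_{\max}$ for the smallest and largest of these prices.

Each request in a set $U$ has an SFC of length at most $|SC|_{\max}$, whose primary VNF instances are already placed. Let $F$ be the set of all these primary instances. An instance $f\in F$ has reliability $r(f)\in(0,1)$, and we put $q_f=1-r(f)$. It has $K\ge1$ interchangeable *potential backups* $d_{f,1},\dots,d_{f,K}$, each with resource demand $c(d_{f,k})=c(f)>0$. There are at most $\mathcal N=|U|\cdot|SC|_{\max}\cdot K$ potential backups in total. As in [1, Section 3.1], each single backup fits in each cloudlet:

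$$c(f)\le C(v)\qquad\text{for all } f\in F,\ v\in V. \tag{1}$$

### 3.2 Utility Gain

Let $X$ be a set of potential backups, of which $k_f$ belong to $f$. Deploying $X$ raises the reliability of $f$ from $1-q_f$ to $1-q_f^{k_f+1}$. The reliability of a chain is the product of those of its functions, and a user gains the base-two logarithm of the factor by which this product grows. The total utility gain is therefore

$$g(X)=\sum_{f\in F}\log_2\frac{1-q_f^{k_f+1}}{1-q_f}.$$

Define the *profit* of a backup by

$$p(d_{f,k})=\log_2\frac{1-q_f^{k+1}}{1-q_f^{k}}=\log_2\Big(1+\frac{1-q_f}{q_f^{-k}-1}\Big),$$

and write $p(X)$ and $c(X)$ for the total profit and total demand of $X$. The second expression shows that $p(d_{f,k})$ is positive and decreasing in $k$. The first telescopes, so the term of $f$ in $g(X)$ is the sum of its first $k_f$ profits, which are its $k_f$ largest. Hence

$$g(X)\ge p(X), \tag{2}$$

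with equality when $X$ consists of the first $k_f$ backups of each $f$.

### 3.3 Problem Definition

A *deployment* assigns each backup of a set $X$ to one cloudlet, so that the total demand assigned to each cloudlet $v$, its *load* $\ell(v)$, is at most $C(v)$. Its cost is $\sum_{v\in V}\sigma_v\ell(v)$. Given a budget $B>0$, the *user satisfaction problem* asks for a deployment of cost at most $B$ that maximizes $g(X)$.

Let $OPT$ be the maximum, and let $X^*$ be the backup set of an optimal deployment. Backups of the same instance are interchangeable, so we may assume that $X^*$ uses the first ones of each instance. Then $OPT=p(X^*)$.

## 4 Approximation Algorithm for the Problem With a Budget

We describe the greedy scan and then analyze it. Throughout, let

$$W=\min\Big\{\frac{B}{\sigma_{\min}},\ \sum_{v\in V}C(v)\Big\}. \tag{3}$$

The optimal deployment respects the capacities and pays at least $\sigma_{\min}$ per unit of resource, so

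$$c(X^*)\le W. \tag{4}$$

### 4.1 Approximation Algorithm

Number the cloudlets $v_1,\dots,v_m$, where $m=|V|$, so that $v_1$ has the largest capacity. The order of the others is arbitrary. Each backup is offered first to $v_1$, then to the most recently opened cloudlet $v_t$, and then to the empty cloudlet $v_{t+1}$ if there is one.

**Algorithm 1.** Greedy Backup Deployment

**Input:** The cloudlets, the potential backups, and the budget $B$.

**Output:** A deployment of total demand at most $W$.

```
1  Compute W by (3), and discard every backup d with c(d) > W;
2  S ← ∅;  t ← 1;
3  for each remaining backup d, in non-increasing order of p(d)/c(d) do
4      Let i be the least index in {1, t, t+1} such that
           i ≤ m and v_i has room for d;
5      if there is no such index, or c(S) + c(d) > W then
6          return the more profitable of S (as placed) and {d} (alone on v_1);
7      end if
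8      Place d on v_i;  S ← S ∪ {d};  t ← max{t, i};
9  end for
10 return S.
```

If line 6 is executed with $d=z$, we say that the scan *stops at* $z$.

### 4.2 Algorithm Analysis

We first bound the part of $W$ that is unused when the scan stops. The theorem then follows from the greedy order.

**Lemma 1.** *If the scan stops at a backup $z$ after placing the set $S$, then*

$$W-c(S)\le\max\{c(S),\,c(z)\}.$$

**Proof.** This is clear if $c(S)+c(z)>W$. Suppose that $c(S)+c(z)\le W$, so that line 4 found no index. Then $m\ge2$, since a sole cloudlet has capacity at least $W$ and would have room for $z$. Also $t=m$, since otherwise the empty cloudlet $v_{t+1}$ would have room for $z$ by (1). Thus each of $v_2,\dots,v_m$ has received a backup.

Let $\ell_i$ be the load of $v_i$ when the scan stops. For $1\le i<m$, the first backup placed on $v_{i+1}$ arrived when $t=i$, so it did not fit on $v_i$. Its demand is at most $\ell_{i+1}$, and loads never decrease. Hence

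$$C(v_i)<\ell_i+\ell_{i+1}\qquad(1\le i<m). \tag{5}$$

The first backup placed on $v_m$ did not fit on $v_1$ either, so

$$C(v_m)\le C(v_1)<\ell_m+\ell_1. \tag{6}$$

Adding these $m$ inequalities gives $W\le\sum_{i=1}^m C(v_i)<2c(S)$. □

**Theorem 1.** *For every instance of the user satisfaction problem with budget $B$ in which each single backup fits in each cloudlet, Algorithm 1 returns a deployment with utility gain at least $\frac12 OPT$. The deployment respects all capacities and costs at most $\frac{\sigma_{\max}}{\sigma_{\min}}B$, so its relative budget violation is at most $\frac{\sigma_{\max}}{\sigma_{\min}}-1$. The running time is $O(\mathcal N\log\mathcal N+|V|)$.*

**Proof.** The output respects the capacities, by line 4 for the set $S$ and by (1) for a single backup. Its total demand is at most $W$ by lines 1 and 5. It therefore costs at most $\sigma_{\max}W\le\frac{\sigma_{\max}}{\sigma_{\min}}B$.

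For the ratio, it suffices by (2) to show that the output has profit at least $\frac12p(X^*)$. By (4), no backup of $X^*$ is discarded. If line 10 is reached, then $S\supseteq X^*$ and we are done.

Otherwise, the scan stops at some backup $z$. Put $\theta=p(z)/c(z)>0$. By the greedy order, $p(d)-\theta c(d)$ is nonnegative for $d\in S$, and nonpositive for every other backup that was not discarded. Consequently,

$$\theta c(S)\le p(S)\qquad\text{and}\qquad p(X^*)-\theta c(X^*)\le p(S)-\theta c(S).$$

Together with (4) and Lemma 1, these give

$$\begin{aligned}
p(X^*)&\le p(S)+\theta\,\big(W-c(S)\big)\\
&\le p(S)+\max\{\theta c(S),\,\theta c(z)\}\\
&\le 2\max\{p(S),\,p(z)\}.
\end{aligned}\tag{7}$$

The last maximum is the profit of the output.

For the running time, we count arithmetic operations and logarithms at unit cost, as in [1]. Finding $W$ and $v_1$ takes $O(|V|)$ time. Computing the profits and sorting the backups takes $O(\mathcal N\log\mathcal N)$ time. The scan inspects at most three cloudlets per backup. □

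For every $0<\epsilon<1$, Theorem 1 meets the ratio, the budget violation bound, and the time bound of [1, Theorem 3]. The additional assumption $\sigma_{\min}\sum_{v}C(v)\ge B$ made in [1, Section 6] is not needed.

## 5 Approximation Algorithm for the Problem Without a Budget

Without a budget, [1, Theorem 2] gives the ratio $\frac1{2+\alpha}$ in time $O(|V|\,\mathcal N\log\frac1\alpha+|V|/\alpha^4)$. Setting $B=\infty$ in Section 4 already gives the ratio $\frac12$. To recover the time bound too, we remove the sorting step.

We use the following consequence of linear-time median finding, due to Balas and Zemel [11]. Given $n$ items with profits and positive weights, whose total weight exceeds $H\ge0$, consider their non-increasing order of profit per unit weight, with ties broken by index. The first item at which the cumulative weight exceeds $H$, and the set of items preceding it, can be found in $O(n)$ time. Theorem 1 does not depend on this fact.

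**Corollary 1.** *If each single backup fits in each cloudlet, a deployment with the gain and cost guarantees of Theorem 1 can be found in $O(\mathcal N+|V|)$ time. In particular, under this assumption, the problem without a budget has a $\frac12$-approximation with that running time.*

**Proof.** The proof of Lemma 1 does not use the order of the scan. In any order, then, a stop at $z$ implies $c(S)+c(z)>W/2$. If the backups remaining after line 1 have total demand at most $W/2$, a scan in any order places them all.

Otherwise, apply the fact above to these backups with $H=W/2$. It gives a backup $z$ and the set $P$ of its predecessors, with $c(P)\le W/2<c(P)+c(z)$. Run the scan on $P$ in any order, followed by $z$ and nothing else. All of $P$ is placed. Either the scan stops at $z$, or it returns $S=P\cup\{z\}$ with $c(S)>W/2$. In both cases $W-c(S)\le\max\{c(S),c(z)\}$, and for $\theta=p(z)/c(z)$ the signs of $p(d)-\theta c(d)$ are as in the proof of Theorem 1. Thus (7) holds, and the output has profit $\max\{p(S),p(z)\}$. The capacity and cost bounds hold as before. □

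## 6 Conclusion

We gave a short proof of the budget-aware approximation theorem of Li et al., in their model where each single backup fits in each cloudlet. Placing backups while selecting them means that the factor of two is lost only once, so a greedy scan can replace both the knapsack approximation scheme and the repair stage. The resulting ratio is $\frac12$. As in the original theorem, the cost may reach $\sigma_{\max}/\sigma_{\min}$ times the budget. These are worst-case guarantees, and we make no claim about empirical performance.

## References

[1] J. Li, W. Liang, W. Xu, Z. Xu, X. Jia, A. Y. Zomaya, and S. Guo, "Budget-aware user satisfaction maximization on service provisioning in mobile edge computing," *IEEE Trans. Mobile Comput.*, 2023, doi: 10.1109/TMC.2022.3205427.

[2] E. L. Lawler, "Fast approximation algorithms for knapsack problems," *Math. Oper. Res.*, vol. 4, no. 4, pp. 339–356, 1979.

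[3] R. Cohen, L. Katzir, and D. Raz, "An efficient approximation for the generalized assignment problem," *Inf. Process. Lett.*, vol. 100, pp. 162–166, 2006.

[4] G. B. Dantzig, "Discrete-variable extremum problems," *Oper. Res.*, vol. 5, no. 2, 1957.

[5] H. Kellerer, U. Pferschy, and D. Pisinger, *Knapsack Problems*. Berlin, Germany: Springer, 2004.

[6] D. B. Shmoys and É. Tardos, "An approximation algorithm for the generalized assignment problem," *Math. Program.*, vol. 62, pp. 461–474, 1993.

[7] C. Chekuri and S. Khanna, "A polynomial time approximation scheme for the multiple knapsack problem," *SIAM J. Comput.*, vol. 35, no. 3, pp. 713–728, 2005.

[8] E. G. Coffman, Jr., M. R. Garey, and D. S. Johnson, "Approximation algorithms for bin packing: A survey," in *Approximation Algorithms for NP-Hard Problems*, D. S. Hochbaum, Ed. Boston, MA, USA: PWS, 1997, ch. 2.

[9] M. Cygan, Ł. Jeż, and J. Sgall, "Online knapsack revisited," *Theory Comput. Syst.*, vol. 58, pp. 153–190, 2016.

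[10] M. Bienkowski, M. Pacut, and K. Piecuch, "An optimal algorithm for online multiple knapsack," in *Proc. 47th Int. Colloq. Automata, Languages, and Programming*, 2020, pp. 13:1–13:17.

[11] E. Balas and E. Zemel, "An algorithm for large zero-one knapsack problems," *Oper. Res.*, vol. 28, no. 5, pp. 1130–1154, 1980.
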